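# A Density Condition for Communication Scheduling in Coupled Networked Control Systems with Nonnegative Polynomial Error Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For decoupled control loops that share a network, constraints can be enforced through one deadline per loop, and a density test tells how many channels suffice. We extend this test to coupled dynamics and coupled constraints, assuming that the worst-case errors obey a polynomial recursion with nonnegative coefficients. Let $\rho_\varepsilon$ be the least average number of packets per slot that enforces the constraints under an additional disturbance $\varepsilon$. We prove that the nominal system has a feasible cyclic schedule on $\lceil 6\rho_\varepsilon\ln(6n\Lambda/\varepsilon)\rceil$ channels, where $n$ is the number of error variables and $\Lambda$ bounds their one-step growth. A randomized algorithm, polynomial in the input size and in $\Lambda/\varepsilon$, finds a certified schedule on $O(\lceil\rho_\varepsilon\rceil\ln(6n\Lambda/\varepsilon))$ channels. Independent losses and boundedly many adversarial losses of individual packets are also treated. The logarithmic factor is necessary for existence and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for efficient computation. In contrast, per-agent deadlines can require $q-1$ channels for $q$ agents when one channel is enough.

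## I. Introduction

Keeping an uncertain system inside an admissible set forever is a classical control problem [2]. In a *networked control system* (NCS), only a few measurements can be delivered in each time slot. Invariance then depends on the communication schedule as well as on the controller.

Bahraini, Zanon, Falcone and Colombo [1] studied this problem for decoupled agents. They assign to agent $i$ a *safe time interval* $\alpha_i$ and require one connection in every $\alpha_i$ slots. On $m$ channels, the *density* $\sum_i1/\alpha_i$ must be at most $m$, and they show that density at most $0.75m$ is sufficient. For arbitrary connection patterns they prove decidability and give a heuristic. They leave coupled dynamics, coupled admissible sets and probabilistic losses for future work.

Much is known about the deadline problem. Large density $\rho$ needs only $\rho+O(\log\rho)$ channels [3], the sharp one-channel threshold is $5/6$ [4], and exact feasibility is PSPACE-complete [5]. General connection patterns admit logarithmic approximations [6]. With a fractional notion of density, their threshold is constant for matroids but can decay logarithmically in general [7]. All these results assume a separate deadline for each agent.

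For coupled plants, there are sufficient transmission rates for stability under given protocols [8], [9], and sparse schedules that approximate Gramian-based performance measures [10]. We are not aware of a result that enforces hard constraints on a coupled nonlinear network while using nearly as few channels as the best schedule.

Coupling creates two obstacles. First, errors travel between agents, so the relative timing of connections matters. Deadlines do not record this timing, and a burst of packets cannot simply be spread over neighboring slots. Second, without communication the errors can grow doubly exponentially. Covering algorithms whose loss is the logarithm of the initial constraint violation then give no useful bound.

In this paper we show that a density condition nevertheless holds when the error bounds follow a polynomial recursion with nonnegative coefficients. Given a disturbance margin, the least *average* communication rate determines the required number of channels up to rounding and a logarithmic factor. The coupling may be dense and unstable, and the connection patterns are arbitrary.

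The main step replaces the infinite-horizon dynamics by a bounded penalty with finite memory. We expand the errors as polynomials in past connection decisions and stop propagating the terms that communication is likely to remove. If the remaining terms grow too large, they show how to correct the communication rates. The supporting tools from sampling and submodular optimization are standard and are credited where they are used.

Section II formulates the problem, and Section III collects preliminaries. Sections IV and V contain the main results, without and with packet losses. Section VI gives lower bounds.

## II. Problem Statement

### A. Problem Formulation

Consider $q$ agents and *connection patterns* $C_1,\dots,C_l\subseteq\{1,\dots,q\}$. A packet of type $j$ connects all agents in $C_j$. A *schedule* specifies the collection $J(t)$ of packet types sent in each slot $t\ge0$. It *uses $m$ channels* if $|J(t)|\le m$ for all $t$. A type may be repeated within a slot, although this helps only when packets can be lost. The general problem of [1] has $m=1$, and its multi-channel case has $C_j=\{j\}$.

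Let $z_i(t)=0$ if agent $i$ is connected in slot $t$, and $z_i(t)=1$ otherwise. The vector $e(t)\in\mathbb R^n_+$ of normalized error bounds evolves as

$$e(t+1)=g\big(e(t),z(t)\big),\qquad e(0)=0. \tag{1}$$

**Assumption 1.** Each component of $g$ is a polynomial in $(e,z)$ with nonnegative coefficients.

Vector inequalities are componentwise, and a scalar added to a vector is added to every component.

**Definition 1.** A schedule is *feasible for $g$* if $e(t)\le\mathbf 1$ for all $t$. The least number of channels used by a feasible schedule is $m^*(g)$. The *density* of $g$ is

$$\rho(g):=\inf\ \liminf_{t_f\to\infty}\frac1{t_f}\sum_{t<t_f}|J(t)|,$$

where the infimum is over all feasible schedules, with no limit on the number of channels.

Clearly $\rho(g)\le m^*(g)$. Fix a margin $\varepsilon\in(0,1]$ and define

$$\rho_\varepsilon:=\rho(g+\varepsilon),\qquad \Lambda:=1+\max_i g_i(4\cdot\mathbf 1,\mathbf 1),\qquad R:=\frac{n\Lambda}{\varepsilon},\qquad N:=\lceil 8R\rceil. \tag{2}$$

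We assume $0<\rho_\varepsilon<\infty$. The case $\rho_\varepsilon=0$ is covered by Remark 1.

**Problem 1.** Find a cyclic schedule that is feasible for $g$ and whose number of channels is close to $\rho_\varepsilon$.

### B. Examples of Models of the Form (1)

**Example 1 (Safe time intervals).** Let $g_i=z_ie_i+2/(2\alpha_i+1)$ and $\varepsilon=1/(3\max_i\alpha_i^2)$. For both $g$ and $g+\varepsilon$, a schedule is feasible exactly when, after time $0$, each agent $i$ is connected in every $\alpha_i$ consecutive slots. This is the scheduling problem of [1]. If $C_j=\{j\}$, then $\rho(g)=\rho_\varepsilon=\sum_i1/\alpha_i$.

**Example 2 (Coupled plant with a predictor).** Consider $x(t+1)=f(x(t),u(t))+v(t)$ with $|v(t)|\le w$, where agent $i$ measures one block of $x$. The controller overwrites the received blocks of its estimate $\hat x$ and propagates the result through $f$. Let $Z(t)$ be the diagonal matrix equal to $z_i(t)$ on block $i$. The error $\xi=x-\hat x$ obeys

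$$\xi(t+1)=f(x,u)-f(x-Z\xi,u)+v .$$

Suppose that $\xi(0)=0$ and that $|f(x,u)-f(x-\xi,u)|\le G(|\xi|)$ whenever $|\xi|\le\mathbf 1$, for a polynomial map $G$ with nonnegative coefficients. Lipschitz bounds and Taylor bounds have this form. Put $g(e,z)=G(Ze)+w$. By induction, every feasible schedule guarantees $|\xi(t)|\le e(t)\le\mathbf 1$.

For general plants this model is conservative. For $f=Ax+Bu$ with $A$ entrywise nonnegative and $G(e)=Ae$, it is exact, because $v\equiv w$ gives $\xi(t)=e(t)$. In that case $m^*(g)$ is also a lower bound for schedulers that use state feedback: along this disturbance, any such scheduler that keeps $|\xi|\le\mathbf 1$ generates a feasible schedule.

**Example 3 (Coupled admissible sets).** Let $H$ be a polynomial with nonnegative coefficients. The constraint $H(e)\le1$ is imposed by appending a variable with dynamics $g_{n+1}=H(e)$. For instance, the position uncertainties of two vehicles may be required to add up to less than their nominal distance. Bounds on closed-loop states and inputs can be appended in the same way, provided that they satisfy Assumption 1.

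## III. Mathematical Background

A *history* is a binary array $y=(y_{i,\tau})$ indexed by agents $i$ and lags $\tau\ge1$. The history of a schedule at time $t$ is $z^t$, with $z^t_{i,\tau}=z_i(t-\tau)$. For this purpose we extend schedules to negative times. The extension does not affect (1). A function of histories has *memory* at most $k$ if it depends only on lags $\tau\le k$.

A *monomial* $\mu$ is a finite set of pairs $(i,\tau)$, and $y^\mu:=\prod_{(i,\tau)\in\mu}y_{i,\tau}$. Let $\mathcal P$ be the set of finite sums

$$p(y)=\sum_\mu c_\mu y^\mu,\qquad c_\mu\ge0 .$$

Since the variables are binary, $\mathcal P$ is closed under sums and products. The *mass* of $p$ is $|p|:=p(\mathbf 1)=\sum_\mu c_\mu$.

Adding a packet of type $j$ at lag $\tau$ sets $y_{i,\tau}=0$ for all $i\in C_j$. Denote the resulting decrease of a function $\psi$ by $\partial_{j,\tau}\psi(y)$. Let $\nu_j(\mu)$ be the number of lags $\tau$ for which $\mu$ contains some $(i,\tau)$ with $i\in C_j$. For $p\in\mathcal P$ we have

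$$\sum_\tau\partial_{j,\tau}p(y)=\sum_\mu c_\mu y^\mu\nu_j(\mu), \tag{3}$$

$$\partial_{j,\tau}(p-1)_+=\min\{(p-1)_+,\ \partial_{j,\tau}p\}. \tag{4}$$

We say that $\psi$ has *diminishing returns* if each $\partial_{j,\tau}\psi(y)$ is nonnegative and nondecreasing in $y$. Every $p\in\mathcal P$ has this property, because $\partial_{j,\tau}p\in\mathcal P$. By (4), so does $(p-1)_+$.

**Definition 2.** A polynomial $p\in\mathcal P$ is *valid* if, for every schedule feasible for $g+\varepsilon$, we have $p(z^t)\le1$ for all sufficiently large $t$.

The next lemma is a time-averaged form of Wolsey's covering inequalities [11].

**Lemma 1.** *There is $r^*\in\mathbb R^l_+$ with $\|r^*\|_1=\rho_\varepsilon$ such that, for every valid $p$ and every history $y$,*

$$\sum_{j,\tau}r^*_j\,\partial_{j,\tau}(p-1)_+(y)\ \ge\ (p(y)-1)_+ . \tag{5}$$

*Proof.* Fix a schedule feasible for $g+\varepsilon$, without repeated packets. Fix a valid $p$ and a history $y$ with $X:=p(y)-1>0$. For large $t$, the entrywise minimum $y\wedge z^t$ satisfies $p(y\wedge z^t)\le p(z^t)\le1$. Every monomial that equals one at $y$ and zero at $y\wedge z^t$ is removed by at least one packet of the schedule. Hence

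$$\sum_\tau\sum_{j\in J(t-\tau)}\partial_{j,\tau}p(y)\ge X .$$

This remains true when each summand is replaced by its minimum with $X$. Only finitely many lags contribute. Averaging over $t$ and using (4), we obtain (5) for every limit point of the empirical packet frequencies of the schedule. The case $X\le0$ is trivial.

Thus (5) holds, for all valid $p$ and all $y$, on the closure of the set of such limit points over all these schedules. This closure is a compact subset of $[0,1]^l$, and the minimum of $\|r\|_1$ on it is $\rho_\varepsilon$. ∎

## IV. Main Results: Scheduling without Packet Losses

### A. A Penalty with Finite Memory

Put $h:=g+\varepsilon/2$ and $\eta:=\varepsilon/8$. Let $(\sigma y)_{i,\tau}:=y_{i,\tau+1}$. For $a\in\mathcal P^n$, define $Ta\in\mathcal P^n$ by

$$(Ta)(y):=h\big(a(\sigma y),\,y_{\cdot,1}\big).$$

Along any schedule,

$$(Ta)(z^{t+1})=h\big(a(z^t),z(t)\big). \tag{6}$$

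If $a'\in\mathcal P^n$ and $a-a'\in\mathcal P^n$, then $Ta-Ta'\in\mathcal P^n$. This follows by applying the identity

$$\prod_{s}p_s-\prod_{s}p'_s=\sum_s\Big(\prod_{s'<s}p'_{s'}\Big)(p_s-p'_s)\Big(\prod_{s'>s}p_{s'}\Big) \tag{7}$$

to each term of $h$.

Algorithm 1 iterates $T$ approximately, given tentative rates $r$. Monomials with $r\cdot\nu(\mu)\le1/2$ are stored in $a$ and propagated. The others are stored in $b$ and left for communication to remove. Sampling keeps both polynomials short, as in Maurey's empirical method [12].

> **Algorithm 1: Expansion** (input: $r\in\mathbb R^l_+$ and a resolution $\omega>0$)
>
> 1. Set $a^0=b^0=0$, and use the convention $Ta^{-1}:=0$.
> 2. For $k=1,2,\dots$, perform Steps 3–6.
> 3. Let $\Delta^k:=Ta^{k-1}-Ta^{k-2}$.
> 4. If $|\Delta^k_i|\le\eta$ for all $i$, return the *pair* $(a,b):=(a^{k-1},b^{k-1})$.
> 5. For each $i$, independently draw $\lfloor|\Delta_i^k|/\omega\rfloor$ monomials of $\Delta_i^k$, with probabilities proportional to their coefficients. Give each the coefficient $\omega$. Form $a_i^k$ by adding those with $r\cdot\nu(\mu)\le1/2$ to $a_i^{k-1}$. Form $b_i^k$ by adding the others to $b_i^{k-1}$.
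> 6. If some $a_i^k=\sum_\mu c_\mu y^\mu$ has mass greater than $4$, return the *cut* $d:=\sum_\mu c_\mu\nu(\mu)/|a_i^k|$.

A run is *accurate* if, after every execution of Step 5 and at every history,

$$-\eta\le a^k+b^k-Ta^{k-1}\le\eta . \tag{8}$$

For statements about running time, the data are rational and each term of $g$ is given by a coefficient and a list of its factors.

**Lemma 2.** *Step 5 is executed fewer than $N$ times. All $a_i^k,b_i^k$ have memory less than $N$ and satisfy $|a_i^k|+|b_i^k|\le\Lambda$. For any $\delta\in(0,1)$, one can choose $\omega$ so that the run is accurate with probability at least $1-\delta$ and takes time polynomial in the input size, $R$ and $\log(1/\delta)$.*

*Proof.* If iteration $k$ is reached, every component of $a^{k-1}$ has mass at most $4$. Therefore

$$\sum_{k'\le k}|\Delta_i^{k'}|=|(Ta^{k-1})_i|\le h_i(4\cdot\mathbf 1,\mathbf 1)\le\Lambda .$$

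This proves the mass bound. Each execution of Step 5 requires $|\Delta_i^k|>\eta$ for some $i$, so there are fewer than $n\Lambda/\eta=8R\le N$ executions. Each iteration increases the memory by at most one.

Condition on the earlier iterations, and fix $i$ and a history $y$. The polynomial sampled in Step 5, evaluated at $y$, is a sum of at most $\Lambda/\omega$ independent variables in $[0,\omega]$. Its mean is within $\omega$ of $\Delta_i^k(y)$. Take $\omega\le\eta/(2N)$. By Hoeffding's inequality [18], the error exceeds $\eta/N$ with probability at most

$$2\exp\!\Big(-\frac{\eta^2}{2N^2\Lambda\omega}\Big).$$

There are at most $nN2^{qN}$ relevant triples $(i,k,y)$. Hence some integer $1/\omega$, polynomial in $q$, $R$ and $\log(1/\delta)$, makes the total failure probability at most $\delta$. If no failure occurs, summing the errors over the iterations gives (8).

There is no need to expand $\Delta_i^k$. By (7), it is a sum of polynomially many products of stored polynomials and variables. Since mass is multiplicative, a monomial can be drawn by choosing a product in proportion to its mass, sampling each factor independently, and taking the union. All stored coefficients are multiples of $\omega$ bounded by $\Lambda$, so their bit lengths remain polynomial. ∎

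**Lemma 3.** *In an accurate run, every $a_i^k$ is valid. If the run returns a cut $d$, then*

$$d\in[0,N]^l,\qquad d\cdot r\le\tfrac12,\qquad d\cdot r^*\ge\tfrac34 .$$

*Proof.* Take a schedule feasible for $g+\varepsilon$, and let $e^*$ be its trajectory under $g+\varepsilon$. We claim that $a^k(z^t)\le e^*(t)$ for $t\ge k$. This is clear for $k=0$. By (6), (8) and induction,

$$a^k(z^t)\le h\big(a^{k-1}(z^{t-1}),z(t-1)\big)+\eta\le g\big(e^*(t-1),z(t-1)\big)+\varepsilon=e^*(t).$$

Since $e^*(t)\le\mathbf 1$, validity follows.

Suppose that $p=a_i^k$ produces a cut. The vector $d$ is an average of vectors $\nu(\mu)\in[0,N]^l$ with $r\cdot\nu(\mu)\le1/2$, which gives the first two claims. Applying (3), (4) and (5) at $y=\mathbf 1$ gives $|p|\,(d\cdot r^*)\ge|p|-1$. The third claim follows from $|p|>4$. ∎

Each accurate run therefore either returns a pair or separates $r$ from $r^*$. We exploit this alternative as in the round-or-cut method [13], updating the rates by the relaxation method [14].

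**Proposition 1.** *Let $\bar\rho\ge\rho_\varepsilon$. At most $16lN^2\bar\rho^{\,2}+1$ accurate runs of Algorithm 1 produce a pair $(a,b)$ for which the penalty*

$$\varphi(y):=\sum_{i=1}^n\big[(a_i(y)-1)_++b_i(y)\big]$$

*has the following properties.*

1. *It is nondecreasing, has diminishing returns and memory less than $N$, and satisfies $0\le\varphi\le n\Lambda$.*
2. *There is $s\in\mathbb R^l_+$ with $\|s\|_1=3\bar\rho$ such that, at every history,*
$$\sum_{j,\tau}s_j\,\partial_{j,\tau}\varphi\ge\varphi . \tag{9}$$
3. *For any schedule, let $\bar e(t):=\min\{a(z^t),\mathbf 1\}$. If $\varphi(z^{t+1})\le\varepsilon/4$, then*
$$g\big(\bar e(t),z(t)\big)\le\bar e(t+1). \tag{10}$$
*In particular, if $\varphi(z^t)\le\varepsilon/4$ for $1\le t\le t_f$, then $e(t)\le\mathbf 1$ for $t\le t_f$.*

*Proof.* Let $\mathcal K:=\{r\ge0:\|r\|_1\le\bar\rho\}$ and $\gamma:=1/(4lN^2)$. Start from $r=0$. Whenever a run returns a cut $d$, replace $r$ by the Euclidean projection of $r+\gamma d$ onto $\mathcal K$, and run Algorithm 1 again. By Lemma 3,

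$$\|r+\gamma d-r^*\|_2^2\le\|r-r^*\|_2^2-\frac\gamma2+\gamma^2lN^2=\|r-r^*\|_2^2-\frac\gamma4 .$$

The projection does not increase the distance to $r^*\in\mathcal K$. The initial squared distance is at most $\bar\rho^{\,2}$, so at most $16lN^2\bar\rho^{\,2}$ cuts occur before a pair is returned.

Property 1 follows from Lemma 2 and Section III.

For Property 2, let $r$ be the rates of the last run. Every monomial of $b_i$ has $r\cdot\nu(\mu)>1/2$, so (3) gives $\sum_{j,\tau}2r_j\partial_{j,\tau}b_i\ge b_i$. Every $a_i$ is valid, so (5) applies to it. Hence $s=r^*+2r$ satisfies (9) and has $\|s\|_1\le3\bar\rho$. Increasing an entry of $s$ preserves (9), so we may assume equality.

For Property 3, suppose that the pair is returned in iteration $k$. Then $k\ge2$, because $|\Delta_i^1|\ge\varepsilon/2>\eta$. By (8) and the stopping rule,

$$Ta=Ta^{k-2}+\Delta^k\le a+b+2\eta .$$

Using (6) and the monotonicity of $g$, we obtain

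$$g\big(\bar e(t),z(t)\big)\le(Ta)(z^{t+1})-\frac\varepsilon2\le(a+b)(z^{t+1})-\frac\varepsilon4\le\bar e(t+1)+\varphi(z^{t+1})-\frac\varepsilon4 .$$

This proves (10). Since $e(0)=0\le\bar e(0)$, induction gives $e(t)\le\bar e(t)\le\mathbf 1$. ∎

**Remark 1.** If $\rho_\varepsilon=0$, the same proof with $\bar\rho=0$ gives $\varphi\equiv0$. The nominal system then needs no communication.

### B. The Density Condition

Apply Proposition 1 with $\bar\rho=\rho_\varepsilon$. Accurate runs exist by Lemma 2. Let $\pi:=s/(3\rho_\varepsilon)$, a probability distribution on packet types. The next proof uses the Poisson clock argument of [15].

**Lemma 4.** *Suppose that $m$ packets are drawn from $\pi$ at each of the lags $1,\dots,N$, and that each is delivered with probability $\theta$, all independently. The resulting history $y$ satisfies*

$$\mathbb E\,\varphi(y)\le n\Lambda\exp\!\Big(-\frac{\theta m}{3\rho_\varepsilon}\Big).$$

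*Proof.* Start from the history $\mathbf 1$. Give each pair $(j,\tau)$ with $\tau\le N$ an independent Poisson clock of rate $s_j$, and add the corresponding packet whenever it rings. Let $F(\lambda)$ be the expected penalty at clock time $\lambda$. By (9),

$$F'(\lambda)=-\mathbb E\sum_{j,\tau}s_j\partial_{j,\tau}\varphi\le-F(\lambda).$$

Thus $F(\lambda)\le n\Lambda\exp(-\lambda)$. Taking $\lambda=\theta m/(3\rho_\varepsilon)$ proves the bound when the numbers of packets sent at the different lags are independent Poisson variables of mean $m$.

We now replace these variables by the constant $m$, one lag at a time. Condition on the other lags, and let $\chi(k)$ be the expected penalty when $k$ packets are sent at lag $\tau$. Then

$$\chi(k)-\chi(k+1)=\theta\,\mathbb E\sum_j\pi_j\partial_{j,\tau}\varphi ,$$

where the right side is evaluated after $k$ packets. By diminishing returns, it is nonincreasing in $k$. Hence $\chi$ is convex, and Jensen's inequality shows that the replacement does not increase the expected penalty. ∎

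For a schedule of period $N$, extended periodically to negative times, define

$$\Phi:=\sum_{t=1}^N\varphi(z^t).$$

By Proposition 1, $\Phi\le\varepsilon/4$ implies feasibility. Since $N\le9R$, we always have

$$\Phi\le Nn\Lambda\le(6R)^2\,\frac\varepsilon4 . \tag{11}$$

**Theorem 1 (Density condition).** *Let Assumption 1 hold, let $\rho_\varepsilon$, $R$ and $N$ be as in (2), and let $m$ be an integer.*

1. *If $m<\rho(g)$, no schedule on $m$ channels is feasible for $g$.*
2. *If $m\ge6\rho_\varepsilon\ln(6R)$, some schedule of period $N$ on $m$ channels is feasible for $g$.*

*Proof.* The first claim follows from Definition 1. For the second, draw $m$ packets independently from $\pi$ in each of $N$ slots, and repeat these slots periodically. Any $N$ consecutive slots are independent. Lemma 4 with $\theta=1$ and (11) give

$$\mathbb E\,\Phi\le Nn\Lambda\,(6R)^{-2}\le\varepsilon/4 .$$

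Some outcome therefore has $\Phi\le\varepsilon/4$. ∎

### C. Computing a Schedule

The distribution $\pi$ involves the unknown vector $r^*$, whereas the penalty $\varphi$ is explicit. We can therefore replace random drawing by the locally greedy rule of [16].

> **Algorithm 2: Scheduling** (input: $g$, the connection patterns, and $\varepsilon$)
>
> For $M=1,\dots,l$:
>
> 1. Run the procedure of Proposition 1 with $\bar\rho=M$. If it finds no pair within $16lN^2M^2+1$ runs, go to the next $M$.
> 2. Starting from the empty schedule of period $N$, make $\lceil8M\ln(6R)\rceil$ passes over the slots. In each pass, add to each slot in turn the packet that decreases $\Phi$ the most.
> 3. If (10) holds for $t=0,\dots,N-1$, return the schedule and the vectors $\bar e(t)$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 can be run in time polynomial in the input size, $R$ and $\log(1/\delta)$ with the following guarantees. Every returned schedule is feasible for $g$. With probability at least $1-\delta$, it returns a schedule whose number of channels is at most*

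$$\big\lceil8\lceil\rho_\varepsilon\rceil\ln(6R)\big\rceil\le\big\lceil8\,m^*(g+\varepsilon)\ln(6R)\big\rceil .$$

*Proof.* The vectors $\bar e(t)$ are periodic and lie in $[0,1]^n$. The test in Step 3 therefore certifies feasibility, whether or not the runs were accurate.

There are polynomially many runs. By Lemma 2, we can make all of them accurate with probability at least $1-\delta$. Projection onto $\mathcal K$ subtracts a common threshold from the entries and truncates at zero. Computing the threshold involves one division by an integer at most $l$, so the rates keep polynomial bit length. All other steps evaluate polynomials of polynomial size.

Suppose that all runs are accurate and that the algorithm reaches $M=\lceil\rho_\varepsilon\rceil\le l$. Step 1 succeeds by Proposition 1. Consider a pass that changes the total penalty from $\Phi$ to $\Phi'$. Let $D_{j,t}$ be the further decrease obtained by adding type $j$ to slot $t$ after the pass.

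Since $\varphi$ has memory less than $N$, each slot of the period affects each term of $\Phi$ through at most one lag. Summing (9) over the period gives

$$\sum_{j,t}s_jD_{j,t}\ge\Phi' .$$

By diminishing returns, the decrease achieved at slot $t$ during the pass is at least $\max_jD_{j,t}\ge\sum_js_jD_{j,t}/(3M)$. Hence $\Phi-\Phi'\ge\Phi'/(3M)$, and

$$\Phi'\le\Big(1-\frac1{3M+1}\Big)\Phi\le\exp\!\Big(-\frac1{4M}\Big)\Phi .$$

By (11), the prescribed number of passes gives $\Phi\le\varepsilon/4$, so the test in Step 3 succeeds. Returning at a smaller $M$ can only reduce the number of channels. ∎

**Remark 2.** The boxes $[0,\bar e(t)]$ form a periodic invariant tube. This permits online shifts of the baseline schedule, as proposed in [1]. Whenever measurements show that the current error is bounded by $\bar e(t)$, the scheduler may continue from phase $t$.

## V. Main Results: Scheduling with Packet Losses

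We now let individual packets be lost, so that $z(t)$ in (1) is determined by the delivered packets. The scheduler receives no acknowledgments. This differs from the model of [1], where a loss erases a whole slot and is reported to the scheduler.

**Theorem 3.** *Let Assumption 1 hold, and let $\rho_\varepsilon$, $R$ and $N$ be defined by (2) for the lossless network.*

1. *There is a distribution $\pi$ on packet types with the following property. Suppose that $m$ packets are drawn from $\pi$ in each slot and that each is delivered with probability $\theta$, all independently. Then the probability that (1) violates a constraint by time $t_f$ is at most*
$$4R\,t_f\exp\!\Big(-\frac{\theta m}{3\rho_\varepsilon}\Big).$$
2. *Let $L\ge0$ be an integer. If*
$$m\ge\rho_\varepsilon\big(12\ln(6R)+5L\big),$$
*then some schedule of period $N$ on $m$ channels is feasible for $g$ under every loss sequence that removes at most $L$ packets from any $N$ consecutive slots.*

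*Proof.* For the first claim, extend the random process to negative times. Lemma 4 and Markov's inequality give

$$\Pr\big[\varphi(z^t)>\varepsilon/4\big]\le4R\exp\!\big(-\theta m/(3\rho_\varepsilon)\big).$$

A union bound and Proposition 1 complete the argument.

For the second claim, we use a thinning argument from percolation theory [17]. Draw a periodic schedule as in Theorem 1. Let $\bar\varphi_t$ be the expectation of $\varphi(z^t)$ when each packet in slots $t-N,\dots,t-1$ is independently deleted with probability $1/2$. By Lemma 4 with $\theta=1/2$, (11), and $5/6>\ln2$, some schedule satisfies

$$\sum_{t=1}^N\bar\varphi_t\le Nn\Lambda\exp\!\Big(-\frac m{6\rho_\varepsilon}\Big)\le2^{-L}\,\frac\varepsilon4 .$$

Fix this schedule, an admissible loss sequence, and a time $t$. With probability at least $2^{-L}$, the random deletion removes every packet that was actually lost in slots $t-N,\dots,t-1$. On that event, its penalty is at least the actual penalty, because $\varphi$ is nondecreasing. The actual penalty is therefore at most $2^L\bar\varphi_t\le\varepsilon/4$. Proposition 1 gives feasibility. ∎

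**Remark 3.** The term of order $\rho_\varepsilon L$ is necessary for schedules fixed in advance. In Example 1 with $C_j=\{j\}$, agent $i$ must be sent $L+1$ packets in every $\alpha_i$ consecutive slots after time $0$. Hence $m\ge(L+1)\rho_\varepsilon$.

## VI. Examples and Lower Bounds

Throughout this section $C_j=\{j\}$, so the lower bounds come from the coupling and not from overlapping patterns.

**Example 4 (Theorem 1 is tight up to a constant factor).** Let $K\ge8$, $n=q=2^K$, $\varepsilon=2^{-K-1}$, and

$$g_i(e,z)=\frac2q\sum_{j=1}^qz_je_j+\varepsilon .$$

Connect all agents together once every $K$ slots. Under $g+\varepsilon$, each error equals $(2^k-1)2^{-K}<1$ at $k\le K$ slots after a connection. Hence $\rho_\varepsilon\le q/K$.

Under any schedule, all components of $e(t)$ are equal. If at most $q/2$ agents are connected per slot, then $e(t+1)\ge e(t)+\varepsilon$, and the schedule is infeasible. Moreover $R\le20\cdot4^K$, so $\ln(6R)\le2K$. Therefore

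$$m^*(g)>\frac q2\ge\frac14\,\rho_\varepsilon\ln(6R).$$

**Example 5 (Monotonicity is not enough).** Let $n=q$, $\varepsilon=1/(2q)$, and $g_i=\max_jz_je_j+\varepsilon$. This map is monotone and convex in $e$, but it violates Assumption 1. Connecting all agents every $q$ slots shows that $\rho_\varepsilon\le1$. With fewer than $q$ channels, $e(t)=t\varepsilon\mathbf 1$. Thus $m^*(g)=q$, although $R=O(q^2)$.

**Example 6 (Safe time intervals can lose a factor $q-1$).** Let $q\ge3$ be odd and $\varepsilon=1/(4q)$. Introduce a variable $e_{ij}$ for each ordered pair of distinct agents, with

$$g_{ij}(e,z)=z_je_{ji}+\varepsilon .$$

Errors pass back and forth within each pair. Unrolling (1) gives

$$e_{ij}(t+1)=\varepsilon\big[1+z_j(t)+z_j(t)z_i(t-1)+z_j(t)z_i(t-1)z_j(t-2)+\cdots\big], \tag{12}$$

with $t+1$ terms. Under round-robin scheduling, agent $j$ is connected at one of the times $t,t-2,\dots,t-2(q-1)$, because $q$ is odd. At most $2q-1$ terms in (12) are then nonzero. One channel therefore suffices, even for $g+\varepsilon$.

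Now suppose that intervals $\alpha_i$ guarantee feasibility for every schedule that meets them. If $\alpha_i,\alpha_j\ge2$ for some $i\ne j$, connect $i$ in even slots, $j$ in odd slots, and all other agents always. This schedule meets the intervals, yet for even $t$ every term in (12) equals one. Hence at least $q-1$ of the intervals equal $1$, and meeting them takes at least $q-1$ channels. Algorithm 2 uses $O(\log q)$ channels on this instance, with high probability.

Finally, the approximation factor in Theorem 2 has the best possible order. We use the following consequence of [19]: for some $c_0>0$, given sets $U_1,\dots,U_q$ covering a set $U$, it is NP-hard to find a subcover within a factor $c_0\ln(q|U|)$ of the smallest.

**Theorem 4.** *There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in the input size and $R$ returns, with probability at least $2/3$, a cyclic schedule feasible for $g$ on at most $c\,m^*(g+\varepsilon)\ln(6R)$ channels whenever one exists. This holds even when $g$ satisfies Assumption 1, is affine in $e$, and $C_j=\{j\}$.*

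*Proof.* Given a set cover instance, let $\zeta_{u,j}:=z_j$ if $u\in U_j$, and $\zeta_{u,j}:=1$ otherwise. For each $u\in U$, build a delay line

$$g_{u,1}=\tfrac12,\qquad g_{u,j+1}=\zeta_{u,j}\,e_{u,j}\quad(1\le j<q),\qquad g_{u,q+1}=4\zeta_{u,q}\,e_{u,q},$$

and put $\varepsilon=1/(4q)$. Then $\ln(6R)=O(\ln(q|U|))$.

Permanently connecting the agents of a cover is feasible for $g+\varepsilon$. Indeed, the first $q$ variables of each line are at most $1/2+q\varepsilon$. Each line is interrupted somewhere, so its last variable is at most $4(q-1)\varepsilon+\varepsilon\le1$. Thus $m^*(g+\varepsilon)$ is at most the size of a smallest cover.

Conversely, under $g$ and for every $t\ge0$,

$$e_{u,q+1}(t+q+1)=2\prod_{j=1}^q\zeta_{u,j}(t+j).$$

In a feasible schedule, $\{j:z_j(t+j)=0\}$ is therefore a cover for every $t$. If the schedule is cyclic and uses $m$ channels, these covers have average size at most $m$ over a period, so a cover of size at most $m$ can be read off.

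Instances with $c\ln(6R)<1$ have bounded size and can be solved directly. On all others, a schedule within the stated bound exists, and the assumed algorithm yields a cover within a factor $c\ln(6R)$ of the smallest. For small enough $c$, this contradicts the hardness of set cover. ∎

## VII. Conclusions

We extended the density test of [1] to coupled dynamics and coupled admissible sets described by polynomial error bounds with nonnegative coefficients. Given a disturbance margin, a logarithmic multiple of the least average packet rate is a sufficient number of channels. Schedules can be computed together with an invariant tube, and the logarithmic factor is unavoidable.

The guarantees compare the nominal system with the system under the additional disturbance $\varepsilon$, and the running time and period are polynomial in $\Lambda/\varepsilon$ rather than in its logarithm. The model is exact for nonnegative linear plants with the predictor of Example 2, and may be conservative for other plants. Exploiting cancellations in signed dynamics, and handling losses of whole slots, are not addressed here.
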